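# Spillover Effects from Sampled Connections When Treatment Is a Storm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregate network statistics can correct spillover regressions for missing links when treatment is independent across firms. We ask how far such corrections reach when treatment is a storm, which hits every firm on one side of a curve with random tilt and offset. The model is linear, the network is weighted, and links below a threshold go unreported. Firms are evenly spread in the plane, with missing degree at least proportional to reported degree. For a curve of fixed shape, every estimator has worst-case error of order at least $N^{-1/5}L^{-1/10}$, even given all degrees and any $L\le N^{1/7}$ bits about the true network compiled before the storm. For smooth curves of random shape, the bound is $N^{-3/14}$. If the curve is observed and enough reported suppliers lie near it, a simple estimator attains $N^{-1/5}$ with no information on missing links. So, for fixed shape and fixed $L$, the minimax rate is $N^{-1/5}$.

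***JEL Codes:*** C21

## 1 Introduction

Economists often use natural disasters to measure how shocks travel along supply chains (Barrot and Sauvagnat, 2016; Carvalho et al., 2021). They rarely see the whole chain, because firms disclose only their largest trading partners. Marray (2025) shows that the omitted links bias spillover regressions. He derives a root-$N$ correction from aggregate statistics such as the mean missing degree, and applies it to weather shocks.

That correction assumes that treatment is drawn independently across firms. A storm is different. It may be independent of the network, but it hits neighbours together, so the bias depends on where the missing suppliers are. A natural response is to collect richer statistics, such as the distribution of distances between suppliers or a table of regional trade flows.

We show that no small collection of statistics restores the root-$N$ rate. We model the storm as the region above a curve with random tilt and offset. Firms are evenly spread, links are weighted, and each firm's missing degree is at least proportional to its reported degree. The researcher knows every firm's degree. A data provider who sees the true network may also release any $L\le N^{1/7}$ bits about it before the storm. If the curve has a fixed shape, every estimator has worst-case error of order at least $N^{-1/5}L^{-1/10}$. If the shape is smooth but random, the bound is $N^{-3/14}$.

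The exponent $1/5$ is attainable. Our estimator compares customers of reported suppliers just inside and just outside the storm, after discarding suppliers that have a close neighbour along the edge. It needs the firms' locations, the exact edge, and enough reported suppliers near that edge. It needs no degrees, and allows arbitrary dependence between errors. For fixed shapes, the two results give the minimax rate, which a bounded number of bits cannot improve.

Our paper relates to work on incomplete networks (Chandrasekhar and Lewis, 2016; Griffith, 2022; Lewbel et al., 2025; Boucher and Houndetoungan, 2025). These papers restore consistency through restrictions on link formation or on sampling. Tseng (2026) studies identification from aggregated relational data, and Luo et al. (2026) bound exposure to regional shocks when the geography of supply is unknown. Our lower bound differs by covering every summary of a given length. Our instrument follows the design-based logic of Borusyak and Hull (2023), but does not require knowing the distribution of shocks.

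A second literature studies discontinuity designs with spillovers (Aronow et al., 2017; Auerbach et al., 2024). The closest paper is Auerbach et al. (2024), where spillovers are uniform within a radius and the bias depends on the ratio of bandwidth to radius. The same ratio drives our bias. But our missing links may have any length and direction, so we must create the radius by selecting suppliers. Datta and Stein (2025) characterise when a slope can be estimated consistently under confounding by a Gaussian field. We know of no earlier rate, upper or lower, for the problem studied here.

Section 2 gives the lower bound and the estimator. Section 3 extends the lower bound to several storms, and Section 4 concludes. The appendix contains all proofs.

## 2 Theory for a single storm

We describe the network and the storm in 2.1. In 2.2, we bound what any estimator can learn from aggregate statistics. In 2.3, we construct an estimator that does without them.

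### 2.1 Setup

There are $N$ firms at known locations $s_j=(p_j,r_j)\in[0,1]^2$. Outcomes follow the linear model of Marray (2025),

$$y=\beta Gx+\epsilon,\qquad G=H+B. \tag{1}$$

The researcher samples links whose weight reaches a threshold $\tau\in(0,1]$, so $h_{ij}=g_{ij}\mathbf 1\{g_{ij}\ge\tau\}$. The matrix $B$ holds the missing links. The sampled and missing degrees are $d_i^H=\sum_jh_{ij}$ and $d_i^B=\sum_jb_{ij}$. Firm $j$ is *reported* if $h_{ij}>0$ for some $i$. Constants in the assumptions below do not depend on $N$.

**Assumption 1.** Network. $G$ has entries in $[0,1]$ and a zero diagonal. Each row and each column of $H$ has at most $m$ non-zero entries, and $d_i^B\le\bar d$ for all $i$.

A storm is a triple $W=(f,a,u)$ of a shape, a tilt and an offset. It hits the firms north of its edge $\phi$:

$$\phi(p)=f(p)+ap+u,\qquad t_j=r_j-\phi(p_j),\qquad x_j=\mathbf 1\{t_j>0\}.$$

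The researcher observes $W$. A straight edge has $f=0$.

**Assumption 2.** Distribution of the storm.

- **A:** $f$ is 1-Lipschitz and $1/4\le\phi\le3/4$. Given $f$, the pair $(a,u)$ has a density on $[-1,1]^2$ bounded by $\bar\pi$.
- **B:** $W$ is independent of the locations, $G$ and $\epsilon$.

**Assumption 3.** Structural shocks. $E(\epsilon_i^2)\le\sigma^2$ for all $i$.

The errors need not be independent or have mean zero. They may therefore include an intercept and regional effects.

**Assumption 4.** Locations.

- **A:** For every $\rho>0$, the expected number of pairs of firms within distance $\rho$ is at most $C_0N^2\rho^2$.
- **B:** There is $c_0>0$ with the following property. For each fixed $\theta>0$ and $\delta=\theta N^{-3/5}$, with probability tending to one, at least $c_0N\delta$ reported firms have $0<t_j\le\delta$.
- **C:** Every axis-parallel square of side $N^{-1/3}$ in $[0,1]^2$ contains at least $N^{1/4}$ firms.

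The lower bound uses only part C, and the estimator uses only parts A and B.

**Proposition 1.** *Make Assumption 2, and suppose every firm in $[1/8,7/8]^2$ is reported. If firms lie on the grid $\{1/n,\dots,1\}^2$ with $N=n^2$ large, Assumption 4 holds. If locations are i.i.d. with a density bounded above and away from zero, parts A and B hold, and part C holds with probability tending to one.*

### 2.2 Storms defeat aggregate statistics

To see the difficulty, consider two examples.

**Example – one reported supplier.** Each firm reports one supplier with weight $h$, is reported once, and has missing degree $d$. Errors have mean zero. Marray's correction divides the regression estimate by $1+d\bar x/h$. If all missing links lead to the far south, which is never hit, the regression is unbiased and the correction adds bias. If they lead instead to firms that share the reported supplier's treatment, the regression estimates $\beta(1+d/h)$. The degrees are the same in both cases.

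**Example – shocks coded by county.** Suppose treatment is constant within counties, as in Marray's application, and each county holds enough firms to receive the missing links. The second network can then satisfy $Gx=(1+d/h)Hx$ for every storm. Effect $\beta$ on that network and effect $\beta(1+d/h)$ on the first generate identical data.

An exact edge helps, because it sometimes separates a supplier from its neighbours. Statistics beyond degrees might help too. We now bound the gain from both.

Fix the locations, $H$, the missing degrees and the distribution of the storm. All are known to the researcher. Let $\mathcal G$ be the set of networks with sampled part $H$ and these missing degrees. An *$L$-bit summary* is any measurable map $S:\mathcal G\to\{0,1\}^L$. It may be tailored to everything just fixed, but not to the realised storm.

**Definition 1.** Error $\rho$ is *unavoidable with $L$ bits* if, for every $L$-bit summary $S$ and every estimator $\hat\beta(y,W,S(G))$, there are $\beta\in[1,2]$ and $G\in\mathcal G$ such that

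$$\Pr(|\hat\beta-\beta|\ge\rho)\ge1/4.$$

**Theorem 1.** *Make Assumptions 1, 2 and 4-C. Let the errors be i.i.d. standard normal, and let $d_i^B\ge\kappa_0d_i^H$ for all $i$ and a constant $\kappa_0>0$. There is $c_*>0$ such that, for all large $N$ and all $1\le L\le N^{1/7}$:*

*(a) if the shape $f$ is non-random, error $c_*N^{-1/5}L^{-1/10}$ is unavoidable with $L$ bits;*

*(b) if $f$ is random and has a 1-Lipschitz derivative, error $c_*N^{-3/14}$ is unavoidable with $L$ bits.*

For intuition, divide the compass into $Q$ directions. Give each firm a missing link, with weight of order $1/Q$, to a neighbour of its reported supplier in each direction. One direction runs almost parallel to the edge. The storm separates only about $\sqrt{N/Q}$ suppliers from their neighbours in that direction. So a change of order $1/Q$ in that weight can be mistaken for a change in $\beta$ whenever $Q^{-2}\sqrt{N/Q}$ is small. This gives $Q\approx N^{1/5}$. To defeat the summary, we let the weights vary independently across many small regions. The provider cannot know which regions the edge will cross.

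The theorem covers any fixed number of statistics rounded to $O(\log N)$ digits, at the cost of a factor $(\log N)^{-1/10}$. These can be degree moments, clustering coefficients or regional flows. They can also include the expected bias factor $\eta$ in Theorem 1 of Marray (2025).

The timing of the summary is essential. A provider who waits for the storm can release the single number $(Hx)'Gx$. With i.i.d. mean-zero errors, the ratio $(Hx)'y/(Hx)'Gx$ is then root-$N$ consistent whenever $\|Hx\|^2$ is of order $N$.

### 2.3 An estimator from isolated suppliers

Set $Q=\lceil N^{1/5}\rceil$ and $\delta=\theta N^{-3/5}$, where $\theta$ is a tuning constant. Split $[-1,1]$ into $Q$ equal intervals $I_q$ with midpoints $a_q$. Let $q$ index the interval that contains the observed tilt, and write

$$\tilde r_j=r_j-f(p_j)-a_qp_j.$$

Call firm $j$ *isolated* if no other firm $k$ has both $|p_k-p_j|<Q\delta$ and $|\tilde r_k-\tilde r_j|\le2\delta$. In words, a thin box around $j$, drawn along the edge, contains no other firm. Define

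$$w_j=\mathbf 1\{j\text{ isolated}\}\big(\mathbf 1\{0<t_j\le\delta\}-\mathbf 1\{-\delta<t_j\le0\}\big),\qquad 
\hat\beta=\frac{(Hw)'y}{\sum_{i,j}h_{ij}^2w_jx_j}. \tag{2}$$

Set $\hat\beta=0$ if the denominator vanishes.

**Theorem 2.** *Make Assumptions 1, 2, 3, 4-A and 4-B. For every $\gamma\in(0,1)$ there are $\theta>0$ and $C<\infty$ such that, for all large $N$,*

$$\Pr\big(|\hat\beta-\beta|>C(1+|\beta|)N^{-1/5}\big)\le\gamma .$$

*The bound is uniform over $\beta$, the missing links and the errors.*

The estimator uses about $N^{2/5}$ suppliers. A missing link confounds the comparison only if it leads to a firm lined up with the supplier along the edge. Isolation excludes nearby firms of this kind. A distant firm lines up in at most three of the $Q$ tilt intervals.

The proof uses only two properties of $B$: its absolute row sums are bounded, and $h_{ij}b_{ij}=0$. So the result also allows fixed choice designs, negative missing links, and a direct effect of a firm's own treatment proportional to $\beta$.

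Combining the theorems gives the rate.

**Corollary 1.** *Under the assumptions of Theorem 1(a), with Assumptions 4-A and 4-B and any fixed $L$, the minimax rate in probability for $\beta\in[1,2]$ is $N^{-1/5}$. It is attained without the summary or the missing degrees.*

## 3 Extension – several storms

Researchers often observe a short panel of disasters. A missing link that runs along one edge will cross another, so a second storm might seem to resolve the ambiguity. We show on a grid that it need not.

Suppose the researcher observes $y^\ell=\beta Gx^\ell+\epsilon^\ell$ for storms $\ell=1,\dots,T$, with the same network throughout. Extend Definition 1 by giving the estimator all outcomes and all storms. Write $\mathcal F_i=\{i\}\cup\{j:h_{ij}>0\}$.

**Theorem 3.** *Fix $T$. Let firms lie on the grid, and let the storms be independent with straight edges. Make Assumptions 1 and 2, with the errors and missing degrees of Theorem 1. Suppose reported firms are more than $N^{-1/3}$ from the border of the square, and the firms in each $\mathcal F_i$ are more than $N^{-1/3}$ apart. There is $c_T>0$ such that, for all large $N$ and all $1\le L\le N^{1/7}$, error $c_TN^{-1/5}L^{-1/10}$ is unavoidable with $L$ bits.*

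Under Assumption 4-B, applying Theorem 2 to one storm matches this rate for fixed $L$. Additional storms then change only the constant.

## 4 Conclusion

In our model, a single storm identifies the spillover effect despite missing links, through the suppliers at its edge. For a storm of fixed shape the best rate is $N^{-1/5}$, and a bounded summary of the network made in advance does not improve it. To recover the root-$N$ rate with a short summary, a data provider must use the realised storm.

Three questions remain open. For smooth random shapes, we locate the rate only between $N^{-3/14}$ and $N^{-1/5}$. We do not know whether the factor $L^{-1/10}$ is needed. Finally, our lower bounds use many small missing links, so they do not cover binary networks of bounded degree.

## Appendix

## A1 Proofs

Throughout, $C$ is a constant that depends only on the constants in the assumptions and on $T$. It may change between lines.

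We borrow several devices. Linking each point to a neighbour in every direction follows Yao (1982), and the strip tour follows Few (1955). The bound on the information in a summary is the usual argument for random access codes (e.g. Nayak, 1999). The near-orthogonality in Theorem 2 is of the kind used for ridgelets (Candès, 1999). The alternating sum in Theorem 3 is a switching component from discrete tomography (Hajdu and Tijdeman, 2001).

### Proof of Proposition 1

On the grid, part C is immediate. Part A holds because a firm has no neighbour within $\rho<1/n$, and at most $9N\rho^2$ neighbours within $\rho\ge1/n$.

For part B, take $N$ large enough that $n\delta<1$. Consider the grid columns $p=k/n\in[1/8,7/8]$. Such a column contains a firm with $0<t_j\le\delta$ exactly when

$$-\big(nf(k/n)+ak+nu\big)\bmod 1\in(0,n\delta].$$

That firm is reported. Given $f$, if $(a,u)$ were uniform on $[-1,1]^2$, these fractional parts would be uniform and pairwise independent across $k$. The number of such columns would have mean at least $N\delta/2$ and variance at most its mean. By Chebyshev's inequality, it would fall below $N\delta/4$ with probability $O(1/(N\delta))$. The true probability is at most $4\bar\pi$ times as large.

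For i.i.d. locations, part A follows from the upper bound on the density. Given the storm, the number of firms with $p_j\in[1/8,7/8]$ and $0<t_j\le\delta$ is binomial with mean of order $N\delta$, which gives part B. Part C follows from a Chernoff bound and a union bound over a partition into squares of side about $N^{-1/3}/3$. ∎

### A lemma for the lower bounds

Stack the treatments from the $T\ge1$ storms in an $N\times T$ matrix $X$, and let $\|\cdot\|$ be the Frobenius norm. Let $W$ denote all the storms. Partition the square into $J\times J$ equal cells, and let $c(j)$ be the cell of firm $j$. The *block* of a cell is the cell together with the cells that touch it. Write $e_k$ for the $k$th unit row vector.

**Lemma A1.** *Make the assumptions of Theorem 1 other than those on $f$ in (a) and (b), with Assumption 2 holding for each storm. There are an integer $C_1$ and a constant $c_1>0$ such that the following holds for all large $N$. Let $C_1L\le J\le\min\{Q,N^{1/6}\}$, and suppose that:*

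*(i) each sampled link $(i,j)$ has partners $k_1(i,j),\dots,k_Q(i,j)$, which do not depend on $W$, lie outside $\mathcal F_i$, and lie in the block of $c(j)$;*

*(ii) $W$ determines numbers $\lambda_{c,q}$ with $\sum_{q=1}^Q\lambda_{c,q}=1$ and $\sum_{q=1}^Q\lambda_{c,q}^2\le4^T$ for each cell $c$.*

*Let $P$ have $i$th row $\sum_jh_{ij}\sum_q\lambda_{c(j),q}\,e_{k_q(i,j)}$. Then the error*

$$c_1\big(JQ^2+E\|(H-P)X\|^2\big)^{-1/2}$$

*is unavoidable with $L$ bits.*

**Proof.** Take $C_1=\lceil640T\bar\pi\rceil$. Since $\bar\pi\ge1/4$, we have $J\ge8$, so the bottom row of cells is never hit. By Assumption 4-C, each cell holds at least $N^{1/4}$ firms.

*Step 1: a family of networks.* Let $\mu^i_c$ be the row vector that spreads weight one evenly over the firms in cell $c$ outside $\mathcal F_i$. Let $\alpha_{ic}=\sum_{j\in c}h_{ij}$, and let $\bar\alpha_{ic}$ be the sum of $\alpha_{ic'}$ over the column of cells containing $c$. Fix a bottom cell $c^\circ$, and put $\kappa=\min\{\kappa_0/2,\tau/(2m)\}\le1/2$. Define matrices $A$ and $B^0$ by their rows:

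$$A_i=\sum_c\alpha_{ic}\mu_c^i,\qquad 
B^0_i=\kappa\sum_c\Big(\alpha_{ic}+\frac{\bar\alpha_{ic}}J\Big)\mu_c^i+(d_i^B-2\kappa d_i^H)\mu_{c^\circ}^i .$$

Row $i$ of $B^0$ is non-negative and sums to $d_i^B$.

For a cell $c$ above the bottom row, let $c^-$ be the cell below it. Let $M_{ic}$ be the weight that $A_i+B_i^0$ puts on $c$ and on the cells above it in its column. Then $M_{ic}\le(1+2\kappa)\bar\alpha_{ic}\le2\bar\alpha_{ic}$. Define matrices $V_{c,q}$ with rows

$$(V_{c,0})_i=M_{ic}(\mu_c^i-\mu_{c^-}^i),\qquad 
(V_{c,q})_i=\sum_{j\in c}h_{ij}\big(e_{k_q(i,j)}-\mu_c^i\big)\quad(1\le q\le Q),$$

and set $V_{c,0}=0$ for bottom cells. Every row of $V_{c,q}$ sums to zero and is supported in the block of $c$. With $\omega=\kappa/(2Q)$, let

$$G(\xi)=H+B^0+\sum_c\sum_{q=0}^Q\xi_{c,q}V_{c,q},\qquad \xi_{c,q}\in[0,\omega].$$

We check that $G(\xi)\in\mathcal G$. The added terms preserve row sums and put no weight on $\mathcal F_i$. They reduce the coefficient on $\mu_c^i$ by at most

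$$Q\omega\alpha_{ic}+2\omega\bar\alpha_{ic}\le\kappa(\alpha_{ic}+\bar\alpha_{ic}/J),$$

so all weights remain non-negative. The point masses on partners total at most $Q\omega d_i^H\le\tau/4$. The vectors $\mu_c^i$ add at most $\bar d/(N^{1/4}-m-1)$ to any entry. So every missing link is below $\tau$ for large $N$.

*Step 2: the data depend on few cells.* The sum $\sum_cV_{c,0}$ telescopes down each column of cells. It therefore agrees with $A+B^0$ except on firms in the bottom row. These are never hit, so $(A+B^0)X=\sum_cV_{c,0}X$. By (ii),

$$P-A=\sum_c\sum_{q\ge1}\lambda_{c,q}V_{c,q}.$$

Call $c$ *active* if some storm hits some but not all of the firms in its block. Let $\mathcal A$ be the set of active cells. For other cells, $V_{c,q}X=0$ for all $q$. Setting $\lambda_{c,0}=1$ and writing $H+B^0=(H-P)+(P-A)+(A+B^0)$ gives

$$G(\xi)X=(H-P)X+\sum_{c\in\mathcal A}\sum_{q=0}^Q(\xi_{c,q}+\lambda_{c,q})V_{c,q}X. \tag{A-1}$$

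Each edge is 2-Lipschitz. So the centre of an active cell lies within vertical distance $5/J$ of some edge. Hence

$$|\mathcal A|\le11TJ,\qquad \Pr(c\in\mathcal A)\le20T\bar\pi/J. \tag{A-2}$$

Draw the $\xi_{c,q}$ independently of each other, of the storms and of the errors. Give each the distribution of $\omega U$, where $U$ has density $2\sin^2(\pi z)$ on $[0,1]$. Put

$$\zeta=\big(\beta(\xi_{c,q}+\lambda_{c,q})\big)_{c\in\mathcal A,\,0\le q\le Q},\qquad \tilde y=\beta(H-P)X+\epsilon .$$

By (A-1), the outcomes are a function of $(W,\zeta,\tilde y)$ that does not involve $\beta$. It suffices to bound the error of a researcher who sees $(W,S,\zeta,\tilde y)$. Let $\mathbb P_\beta$ be the law of this vector. Let $\mathbb P^*_\beta$ be its law when $S$ is replaced by an independent copy.

*Step 3: the summary says little about active cells.* Order the cells, and write $\xi_c=(\xi_{c,q})_q$. These vectors are independent. So, for a fixed set $\mathcal A$, the chain rule for mutual information gives

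$$I(S;\xi_{\mathcal A})\le\sum_{c\in\mathcal A}I(S;\xi_c\mid\xi_{<c}).$$

The terms on the right, summed over all cells, total $I(S;\xi)\le L$. The set $\mathcal A$ is independent of $(S,\xi)$. By (A-2), the left side therefore averages at most $20T\bar\pi L/J$ over storms. Pinsker's and Jensen's inequalities now bound the total variation distance:

$$\mathrm{TV}(\mathbb P_\beta,\mathbb P^*_\beta)\le\sqrt{10T\bar\pi L/J}\le1/8 .$$

*Step 4: two effects are hard to tell apart.* Compare $\beta=1$ with $\beta=1+\Delta$, where $0<\Delta\le1$. Under $\mathbb P^*_\beta$ and given $W$, the summary, $\tilde y$ and the coordinates of $\zeta$ are independent. So the squared Hellinger distance is at most the sum of their separate contributions.

The summary contributes zero, and $\tilde y$ contributes at most $\Delta^2\|(H-P)X\|^2/4$. After a common affine map, coordinate $(c,q)$ of $\zeta$ compares $U$ with $(1+\Delta)U+\Delta\lambda_{c,q}/\omega$. The square root of the density of $U$ is Lipschitz on $\mathbb R$ and has compact support. So this coordinate contributes at most $C\Delta^2(1+\lambda_{c,q}^2/\omega^2)$. By (ii) and (A-2), these contributions sum to at most $C\Delta^2JQ^2$.

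Total variation is at most Hellinger distance. Averaging over $W$ gives

$$\mathrm{TV}(\mathbb P^*_1,\mathbb P^*_{1+\Delta})\le C\Delta\big(JQ^2+E\|(H-P)X\|^2\big)^{1/2}.$$

Take $\Delta=2c_1(JQ^2+E\|(H-P)X\|^2)^{-1/2}$, with $c_1$ small enough that this bound is at most $1/4$. With Step 3, $\mathrm{TV}(\mathbb P_1,\mathbb P_{1+\Delta})\le1/2$. The probabilities of $|\hat\beta-\beta|\ge\Delta/2$ under the two laws then sum to at least $1/2$. One of them is at least $1/4$ on average over $\xi$, and hence for some $\xi$. ∎

### Proof of Theorem 1

In case (a), take

$$J=C_1L,\qquad Q=C_1\lceil N^{1/5}L^{-2/5}\rceil,\qquad f_0=f.$$

In case (b), take $J=Q=C_1\lceil N^{1/7}\rceil$ and $f_0=0$. Since $L\le N^{1/7}$, both choices meet the size conditions of Lemma A1 for large $N$.

Let $a_1,\dots,a_Q$ be the midpoints of $Q$ equal subintervals of $[-2,2]$. For each cell $c$, choose $q(c)$ as a function of $(f,a)$ such that

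$$|(\phi-f_0)'-a_{q(c)}|\le3/Q\quad\text{across the cell}. \tag{A-3}$$

This is possible in case (a) because the derivative equals $a$. It is possible in case (b) because the derivative varies by at most $1/J=1/Q$ across a cell. Put $\lambda_{c,q}=\mathbf 1\{q=q(c)\}$.

*Tours.* Fix $c$ and $q$. Give each firm in $c$ the height $z_j=r_j-f_0(p_j)-a_qp_j$. These heights lie in an interval of length $4/J$. Cut it into strips of height $\nu=(NQ)^{-1/2}$. Since $J\nu\le1$, there are at most $n_s=5/(J\nu)$ strips. Visit the firms strip by strip from the bottom, going left to right in each strip, and then return to the start. Give a step from $j$ to $k$ the length

$$|z_j-z_k|+3|p_j-p_k|/Q.$$

If the cell holds $N_c$ firms, the changes in height total at most $N_c\nu+2n_s\nu$. The horizontal changes total at most $2n_s/J$. Summing over the $J^2$ cells, with any choice of $q$ in each, the total length is at most

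$$N\nu+10J+\frac{30}{Q\nu}=31\sqrt{N/Q}+10J. \tag{A-4}$$

*Partners.* Let $k_q(i,j)$ be the first firm after $j$ on the tour $(c(j),q)$ that lies outside $\mathcal F_i$. It is at most $m+1$ steps from $j$. The tours do not depend on the storm, because $f_0$ is non-random.

Call a step of a tour $(c,q(c))$ a *switch* if its endpoints have different treatments. If $j$ and $k_{q(c(j))}(i,j)$ have different treatments, a switch lies between them. Each switch serves at most $m+1$ firms $j$, and each $j$ is reported at most $m$ times. By Cauchy–Schwarz within rows,

$$\|(H-P)x\|^2\le m^2(m+1)\cdot\#\{\text{switches}\}.$$

Given $(f,a)$, the offsets $u$ for which $x_j\ne x_k$ form an interval of length $|t_j-t_k|$. By (A-3), this is at most the length of the step from $j$ to $k$. Assumption 2 and (A-4) therefore give

$$E\|(H-P)x\|^2\le C\big(\sqrt{N/Q}+J\big).$$

So $JQ^2+E\|(H-P)x\|^2$ is at most $CN^{2/5}L^{1/5}$ in case (a), and at most $CN^{3/7}$ in case (b). Lemma A1 completes the proof. ∎

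### Proof of Theorem 2

Let $D$ be the denominator in (2), and put $Z=H'G-\operatorname{diag}(H'H)$. Since $h_{ij}b_{ij}=0$, the matrix $Z$ has a zero diagonal. Its absolute row sums are at most $m(m+\bar d)$. Substituting (1),

$$(Hw)'y=\beta D+\beta w'Zx+w'H'\epsilon. \tag{A-5}$$

Condition on $f$, the locations, $G$ and $\epsilon$. The pair $(a,u)$ still has density at most $\bar\pi$, so

$$\Pr(a\in I_q,\ |t_j|\le\delta)\le4\bar\pi\delta/Q. \tag{A-6}$$

For each $q$, rescale by

$$\hat p_j=\frac{p_j}{Q\delta},\qquad\hat r_j=\frac{\tilde r_j}{\delta},\qquad\hat a=Q(a-a_q),\qquad\hat u=\frac u\delta .$$

On the event $a\in I_q$, we have $|\hat a|\le1$ and $t_j/\delta=\hat r_j-\hat a\hat p_j-\hat u$. The set of isolated firms depends on $(a,u)$ only through $q$. The points $(\hat p_j,\hat r_j)$ of isolated firms are at least distance one apart.

*Step 1: the instruments are nearly orthogonal.* We show that, for any fixed vector $v$,

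$$E\big[(w'v)^2\,\mathbf 1\{a\in I_q\}\big]\le C\frac\delta Q\|v\|^2. \tag{A-7}$$

Let $\psi=\mathbf 1_{(0,1]}-\mathbf 1_{(-1,0]}$ and $\Lambda(z)=\int\psi(z')\psi(z'+z)\,dz'$. The function $\Lambda$ is bounded, even and supported in $[-2,2]$. It satisfies $\int\Lambda=0$ and $\int z\Lambda(z)\,dz=0$. Fix a smooth $\chi\ge0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

Bound the density by $\bar\pi$, and the indicator of $|\hat a|\le1$ by $\chi(\hat a)$. Expanding the square and integrating over $\hat u\in\mathbb R$, the left side of (A-7) is at most

$$\frac{\bar\pi\delta}Q\sum_{j,k\text{ isolated}}v_jv_k\,\Gamma(\hat p_j-\hat p_k,\hat r_j-\hat r_k),\qquad
\Gamma(p,r)=\int\chi(\hat a)\Lambda(r-\hat ap)\,d\hat a .$$

The function $\Gamma$ is bounded, and vanishes unless $|r|\le2+2|p|$. For $|p|\ge1$,

$$\Gamma(p,r)=\frac1{|p|}\int\chi\Big(\frac{r-z}p\Big)\Lambda(z)\,dz .$$

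Expand $\chi$ around $r/p$. The constant and linear terms integrate to zero, so $|\Gamma|\le C|p|^{-3}$. Hence $|\Gamma(p,r)|\le C(1+|p|+|r|)^{-3}$ everywhere. This bound has a uniformly bounded sum over any planar set whose points are at least distance one apart. Using $|v_jv_k|\le(v_j^2+v_k^2)/2$ proves (A-7).

Apply (A-7) with $v=H'\epsilon$, and sum over $q$. Since $\|H'\epsilon\|\le m\|\epsilon\|$, removing the conditioning gives

$$E|w'H'\epsilon|\le C\sqrt{N\delta}. \tag{A-8}$$

*Step 2: missing links rarely line up with the edge.* Say that $k$ is *aligned* with $j$ at $q$ if

$$|\hat r_k-\hat r_j|\le1+|\hat p_k-\hat p_j|.$$

Suppose $a\in I_q$, $|t_j|\le\delta$, and $k$ is not aligned with $j$. Then $t_k$ has the sign of $\hat r_k-\hat r_j$. Define

$$v^q_j=\sum_kZ_{jk}\mathbf 1\{\hat r_k>\hat r_j\}.$$

These entries are bounded and do not depend on $(a,u)$. On $a\in I_q$,

$$|w'Zx-w'v^q|\le\sum_{j\ne k}|Z_{jk}|\,\mathbf 1\{j\text{ isolated},\ k\text{ aligned with }j,\ |t_j|\le\delta\}.$$

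If $j$ is isolated and $k\ne j$ is aligned with it, then $|\hat p_k-\hat p_j|\ge1$. Otherwise $k$ would lie in the box around $j$. So $|\hat r_k-\hat r_j|\le2|\hat p_k-\hat p_j|$, which means

$$\left|a_q-\frac{r_k-f(p_k)-r_j+f(p_j)}{p_k-p_j}\right|\le\frac2Q .$$

For a given pair, at most three values of $q$ satisfy this. Apply (A-6) to the remainder and (A-7) to $w'v^q$, and sum over $q$. This gives

$$E|w'Zx|\le C\big(\sqrt{N\delta}+N\delta/Q\big). \tag{A-9}$$

*Step 3: few suppliers are discarded.* Take firms $j\neq k$ at distance $\rho_{jk}$, and write $\Delta p=|p_k-p_j|$. If $k$ lies in the box around $j$ for some $q$, then $\Delta p<Q\delta$ and

$$\rho_{jk}\le3\Delta p+2\delta\le5Q\delta.$$

We count the values of $q$ for which this happens. If $\rho_{jk}\ge4\delta$, then $\Delta p\ge\rho_{jk}/6$, and $a_q$ must lie in an interval of length $4\delta/\Delta p$. The count is then at most

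$$1+2Q\delta/\Delta p\le18Q\delta/\rho_{jk}.$$

If $\rho_{jk}<4\delta$, the count is at most $Q$, which satisfies the same bound.

By (A-6), the expected number of non-isolated firms with $|t_j|\le\delta$ is therefore at most

$$C\delta^2\,E\sum_{j\ne k}\frac{\mathbf 1\{\rho_{jk}\le5Q\delta\}}{\rho_{jk}}\le CN^2Q\delta^3\le C\theta^2N\delta .$$

The first inequality applies Assumption 4-A to dyadic ranges of distance. The second uses $N\delta^2Q\le2\theta^2$.

Each isolated reported firm with $0<t_j\le\delta$ adds at least $\tau^2$ to $D$, and no term of $D$ is negative. Choose $\theta$ small. By Markov's inequality and Assumption 4-B, for large $N$,

$$\Pr\big(D\ge\tau^2c_0N\delta/2\big)\ge1-\gamma/2.$$

Finally, apply Markov's inequality to (A-8) and (A-9), and substitute into (A-5). With probability at least $1-\gamma$, the error $|\hat\beta-\beta|$ is at most a constant, depending on $\gamma$, times

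$$(1+|\beta|)\big((N\delta)^{-1/2}+Q^{-1}\big).$$

Both terms in the last factor are of order $N^{-1/5}$. ∎

### Proof of Theorem 3

Identify firms with points of $\{1,\dots,n\}^2$. Take $J=C_1L$ and $K=C_1\lceil N^{1/10}L^{-1/5}\rceil$. Let the partners of $(i,j)$ be the firms $j+v$, for integer vectors $v=(v_1,v_2)$ with $1\le v_1\le TK$ and $|v_2|\le TK$. There are $Q=TK(2TK+1)\ge J$ of them.

Partners lie within distance $O(N^{-2/5})$ of $j$. For large $N$, the spacing conditions ensure that they exist and lie outside $\mathcal F_i$. They also lie in the block of $c(j)$.

Dirichlet's theorem states that, for any real $a$ and integer $K\ge1$, there are integers $1\le v_1\le K$ and $v_2$ with $|av_1-v_2|<1/K$. Choose such a vector $v^\ell$ for the tilt of each storm $\ell$. Since tilts lie in $[-1,1]$, we have $|v_2^\ell|\le K$. For $R\subseteq\{1,\dots,T\}$, put $v^R=\sum_{\ell\in R}v^\ell$, and define

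$$\lambda_{c,v}=\sum_{R\ne\emptyset:\ v^R=v}(-1)^{|R|+1}.$$

These coefficients sum to one, and their absolute values sum to less than $2^T$. So condition (ii) of Lemma A1 holds. Pairing each set $R$ that omits $\ell$ with $R\cup\{\ell\}$ gives

$$\big((H-P)x^\ell\big)_i=\sum_jh_{ij}\sum_{R\not\ni\ell}(-1)^{|R|}\big(x^\ell_{j+v^R}-x^\ell_{j+v^R+v^\ell}\big).$$

Given the tilt of storm $\ell$ and all other storms, the two firms in each bracket are fixed. Their signed vertical distances from edge $\ell$ differ by less than $1/(nK)$. So each bracket is non-zero with probability at most $2\bar\pi/(nK)$, and

$$E\|(H-P)X\|^2\le C\sqrt N/K.$$

This bound and $JQ^2$ are both at most $CN^{2/5}L^{1/5}$. Lemma A1 gives the result. ∎
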